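# Justifying Hypertrees by Communication Cost: A Sharp Factor of Two for High-Precision Inference with Equal-Sized Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose each of several agents holds a table over its own subdomain, and the product of the tables defines a probability distribution. How much must the agents communicate to compute posteriors? What do they lose by being organized into a hypertree, as in a multiply sectioned Bayesian network? We study these questions for arbitrary connected subdomains, with or without loops. We assume that all variables have the same number of values, that the tables have a joint density, and that any two agents may be linked. Cost is the number of bits sent per bit of precision, in the limit of high precision.

We construct in polynomial time a hypertree on which ordinary propagation is exactly optimal among tree-organized protocols, and costs less than twice as much as any protocol, even an adaptive and randomized one. This holds both for updating every agent and for answering one query. For both tasks the factor two is sharp: on rings with many agents and large variables, loopy protocols approach half the cost of the best tree.

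(**Keywords:** multi-agent inference, communication complexity, hypertree, Gomory–Hu tree, belief network)

## 1 Introduction

Imagine a group of agents monitoring one uncertain system. Each has knowledge and observations about a few of its variables, and these subdomains overlap. To act well, an agent needs beliefs that reflect what all the others know. How many bits must be exchanged to achieve this? Which agents should talk to each other? Can unrestricted conversation be much cheaper than a fixed hierarchy?

Multiply sectioned Bayesian networks (MSBNs) [18] arrange the agents in a hypertree and pass one message in each direction over each link. Xiang and Lesser [19] asked whether this organization is necessary, and derived it from a list of basic commitments. Their step that excludes loops shows that the first messages sent after an observation need not determine the posteriors. It leaves open protocols with further rounds or other kinds of messages, and such protocols can be exact on loops [15, 17]. A general case for the hypertree must therefore rest on cost. It must also cover subdomains that do not already form a junction tree.

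We make that case here. We assume that every variable has $d$ values, that the agents' tables have a joint density, and that any two agents may be linked. We count bits per bit of precision as the error tends to zero. The contributions are as follows.

First, we determine the best tree. It is a Gomory–Hu tree of the subdomains, with each subdomain enlarged to contain its separators $S_e$. Put $W=\sum_e(d^{|S_e|}-1)$. The least cost of any tree-organized protocol is exactly $W$ for one query and $2W$ for updating all agents. Ordinary propagation attains both, with local computations that stay within the treewidth of the whole domain.

Second, we bound all protocols, whatever their organization, messages, randomization or number of rounds. The least costs satisfy

$$W/2<R_{\rm query}\le W,\qquad W<R_{\rm update}\le 2W .$$

Third, we show that neither factor of two can be reduced.

Section 2 sets up the framework and Section 3 constructs the hypertree. Sections 4 and 5 prove the lower bounds. Section 6 gives the loopy protocols and pools the results in Theorem 17.

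## 2 Overview of the framework

There are $n\ge2$ agents $A_1,\dots,A_n$. Agent $A_i$ has a finite set $N_i$ of variables, its *subdomain*. Every variable takes values in $\{1,\dots,d\}$, where $d\ge2$. The *incidence graph* joins each agent to the variables of its subdomain. We assume that this graph is connected and known to all agents.

Agent $A_i$ alone knows a strictly positive table $f_i$ over $N_i$. The tables define the distribution

$$P=\frac1Z\prod_i f_i .$$

We let the tables be drawn from an arbitrary joint density. For example, take a strictly positive Bayesian network in which every variable lies in some subdomain together with its parents. Let $f_i$ be the product of the conditional tables assigned to $A_i$ and the likelihood table of its local observations. Then $P$ is the posterior, and our assumption holds whenever the likelihood tables have a joint density.

**Definition 1** *In the* query *task, a fixed agent must output $g=P(q=1)$ for a fixed variable $q$ of its subdomain. In the* update *task, every $A_i$ must output the marginal $P(N_i)$. A run is* $\varepsilon$-accurate *if every output number has error at most $\varepsilon$.*

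**Definition 2** *In a* protocol*, each ordered pair of agents has a first-in first-out channel. Each agent runs a measurable program with access to its table and to a common random string. At each step it writes a bit to a channel, waits for and reads the next bit of a channel, or halts with its output. The choice may depend on all it has seen. All agents must halt on every input. A protocol is* tree-organized *if in each run the pairs of agents that exchange bits form a forest.*

This is Kahn's model [10]. It has no clock, so silence carries no free information. Logarithms below are to base 2.

**Definition 3** *A number $R$ is* achievable *for a task if, for every $\delta>0$, there are protocols $\Pi_\varepsilon$ that send at most $(R+o(1))\log(1/\varepsilon)$ bits in every run, as $\varepsilon\to0$, and are $\varepsilon$-accurate with probability at least $1-\delta$. The infima of the achievable numbers are the* rates *$R_{\rm query}$ and $R_{\rm update}$.*

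The rate extends the usual count of real numbers sent by an exact method. The proof of the following lemma is in the Appendix.

**Lemma 4** *Suppose an exact method sends $R$ real numbers on a fixed schedule. Suppose each number sent and each output is a rational function of the agent's table and the numbers it has received, with denominators that are nonzero for almost all tables. Then $R$ is achievable over the same channels.*

## 3 On the choice of hypertree

For a set $I$ of agents, let $\partial I$ be the set of variables that belong both to an agent in $I$ and to an agent outside $I$.

Any tree $T$ on the agents can be made into a hypertree. Deleting a link $e$ splits the agents into two *sides*. Its *separator* is $S_e=\partial I$, where $I$ is either side. Enlarge each subdomain to

$$N_i^+=N_i\cup\bigcup_{e\ni i}S_e .$$

A variable now appears at exactly the agents of the smallest subtree spanning its original holders. Hence the enlarged subdomains form a junction tree with separators $S_e$. For a Bayesian network as in Section 2, each variable lies together with its parents in a subdomain on one side of every link. Thus the local covering and d-sepset conditions of an MSBN hold [19].

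Ordinary propagation [16] sends over the link $e=\{i,j\}$ the distribution

$$m_{i\to j}(S_e)\ \propto\sum_{N_i^+\setminus S_e}f_i\prod_{l\ne j}m_{l\to i},$$

where $l$ ranges over the other neighbours of $A_i$. One pass toward the answering agent solves the query task, and a second pass solves the update task. Each pass sends $W(T)=\sum_e(d^{|S_e|}-1)$ numbers.

To choose $T$, define

$$\lambda(i,j)=\min\{|\partial I| : i\in I,\ j\notin I\},\qquad \lambda_i=\max_{j\ne i}\lambda(i,j).$$

By Menger's theorem, $\lambda(i,j)\ge1$ is the largest number of paths from $A_i$ to $A_j$ in the incidence graph that have no variable in common. The function $I\mapsto|\partial I|$ is symmetric and submodular, so the following known result applies.

**Theorem 5** (Gomory and Hu [7]; for submodular functions see [6]) *Let $c$ be a symmetric submodular function on the subsets of an $n$-element set. There is a tree on this set such that, for each link $\{i,j\}$, the side containing $i$ minimizes $c$ among all sets containing $i$ but not $j$. It can be found with $n-1$ such minimizations on contracted instances.*

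In our case each minimization is a maximum flow computation. We call the resulting tree $T^*$ the *cut hypertree*. Each of its links $e=\{i,j\}$ has $|S_e|=\lambda(i,j)$. Put

$$W=W(T^*),\qquad K=\sum_i\big(d^{\lambda_i}-1\big).$$

If the subdomains already form a junction tree, that tree is a cut hypertree and no enlargement occurs. The reason is that every cut between $A_i$ and $A_j$ contains $N_i\cap N_j$. For a loopy example, place the agents on a square grid with one variable per edge. Then every $\lambda_i\le4$, although the treewidth grows with the grid.

**Proposition 6** *(a) $W<K$.*

*(b) Let $T$ be any tree on the agents. For a link $e$ of $T$, let $\mu_e$ be the largest $\lambda(i,j)$ with $i$ and $j$ on opposite sides of $e$. Then $\sum_e(d^{\mu_e}-1)\ge W$.*

Proof: (a) Root $T^*$ and charge each link to its lower endpoint $i$. Its separator has at most $\lambda_i$ variables, and the root is not charged.

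(b) Fix $k$. Delete from $T^*$ the links with $|S_e|<k$, and from $T$ those with $\mu_e<k$. A surviving link $\{i,j\}$ of $T^*$ has $\lambda(i,j)\ge k$, so no deleted link of $T$ separates $i$ from $j$. Each remaining component of $T^*$ therefore lies within a remaining component of $T$. Hence $T$ retains at least as many links as $T^*$. As this holds for every $k$, the claim follows. □

Enlarging subdomains might seem to trade computation for communication. Let $\Gamma$ be the graph on all variables in which each $N_i$ is a clique. Let $\Gamma_i$ be the graph on $N_i^+$ in which $N_i$ and each separator at $A_i$ are cliques.

**Proposition 7** *In the cut hypertree, every $\Gamma_i$ is a minor of $\Gamma$. Hence each agent can compute its messages and its posterior in a local junction tree whose clusters have at most $\mathrm{tw}(\Gamma)+1$ variables.*

The proof, in the Appendix, uses the idea of safe separators [2].

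## 4 On dependence between two agents

Fix agents $A_i\ne A_j$ and a variable $q$, and write $\lambda=\lambda(i,j)$. We show that the two agents interact as strongly as if they shared $\lambda$ variables, even when they share none. The first lemma uses the other agents as wires, as is done for tensor networks in [5].

**Lemma 8** *There are $0/1$ tables for the other agents, linear maps $x\mapsto f_i$ and $y\mapsto f_j$, and a tuple $s=(s_1,\dots,s_\lambda)$ of variables of $N_i$ with the following property. For all nonnegative tables $x,y$ on $\{1,\dots,d\}^\lambda$ with $\sum xy>0$, we have $P(s)\propto x(s)y(s)$ and $P(q=s_1)=1$.*

Proof: Take $\lambda$ simple paths from $A_i$ to $A_j$ with no common variable. Give colour $h$ to the variables of path $h$. Call its first variable $s_h\in N_i$ and its last variable $t_h\in N_j$. If $q$ is uncoloured, take a shortest path from $q$ to a coloured variable and give that colour to all variables on it. Number the colours so that $q$ has colour 1.

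Let $\chi_l$ be the indicator that variables of $N_l$ with the same colour have the same value. Set

$$f_i=\chi_i\,x(s_1,\dots,s_\lambda),\qquad f_j=\chi_j\,y(t_1,\dots,t_\lambda),\qquad f_l=\chi_l\quad(l\ne i,j).$$

The product of the indicators forces each colour class to take a single value. It imposes no other constraint. □

This special input controls the derivatives at almost all inputs.

**Lemma 9** *For almost all tables:*

*(a) the Jacobian of $P(N_i)$ with respect to $f_j$ has rank at least $d^\lambda-1$;*

*(b) the matrix $\partial^2g/\partial f_i\,\partial f_j$ has rank at least $d^\lambda-1$.*

Proof: The minors of both matrices are polynomials divided by powers of $Z$. It suffices to find one input with $Z\ne0$ at which the rank is as claimed. We use Lemma 8 with positive $x,y$. Restricting $f_i$ and $f_j$ to linear families cannot raise either rank. Write $p=xy/\sum xy$.

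(a) The distribution $p$ is a marginal of $P(N_i)$, and the map $y\mapsto p$ has rank $d^\lambda-1$.

(b) Let $w(s)$ be the indicator of $s_1=1$, so that $g=\mathbb E_p[w]$. Choose $x,y$ with $g\ne1/2$. In the coordinates $\log x$ and $\log y$, the mixed second derivative is the bilinear form

$$(\xi,\zeta)\mapsto\mathbb E_p\big[(w-g)(\xi-\mathbb E_p\xi)(\zeta-\mathbb E_p\zeta)\big].$$

Restrict it to the hyperplane $\mathbb E_p\xi=0$, which has dimension $d^\lambda-1$. If $\xi$ is in the kernel of the restriction, then $(w-g)\xi$ is a constant $c$. Therefore

$$0=\mathbb E_p\xi=c\Big(\frac g{1-g}-\frac{1-g}g\Big)=\frac{c\,(2g-1)}{g(1-g)} .$$

So $c=0$ and $\xi=0$. The restricted form is nondegenerate. □

## 5 On arbitrary protocols

Fix a set $I$ of agents and a value of the random string. The *record* of a run is the tuple of bit strings written on the channels between $I$ and its complement. The following standard property is proved in the Appendix.

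**Lemma 10** *The outputs of the agents in $I$ are determined by their tables and the strings sent into $I$. If two inputs have the same record, then so does the input that takes the tables in $I$ from the first and the other tables from the second.*

### 5.1 High precision

Abelson [1] used the rank of mixed second derivatives to bound the number of smooth real messages between two parties. Our protocols need not be smooth. We therefore combine this rank with the discrepancy method [4], through the following estimate.

**Theorem 11** (Hörmander [8]) *Let $a$ be a smooth, compactly supported function on $\mathbb R^k\times\mathbb R^k$. Let $g$ be real and smooth near its support, with $\det(\partial^2g/\partial u\,\partial v)\ne0$ there. Then there is a constant $c$ such that, for all real $t\ne0$ and all $\alpha,\beta\in L^2(\mathbb R^k)$,*

$$\Big|\iint e^{\mathrm i tg(u,v)}a(u,v)\alpha(u)\beta(v)\,du\,dv\Big|\le c\,|t|^{-k/2}\|\alpha\|_2\|\beta\|_2 .$$

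**Theorem 12** *In the setting of Section 2, let $i\in I$, $j\notin I$, $k=d^{\lambda(i,j)}-1$ and $0<\eta<k$. Put $b=(k-\eta)\log(1/\varepsilon)$. For any protocols $\Pi_\varepsilon$, the probability of each of the following events tends to zero as $\varepsilon\to0$.*

*(a) In the update task, the run is $\varepsilon$-accurate and at most $b$ bits are sent into $I$.*

*(b) In the query task, the run is $\varepsilon$-accurate and at most $b$ bits cross between $I$ and its complement.*

Proof: Call the event in question *bad*. The number $Q$ of tuples of channel strings with total length at most $b$ satisfies

$$Q\le(b+1)^{n^2}2^b\le\varepsilon^{-k+\eta/2}$$

for small $\varepsilon$.

We first reduce the claim to a volume estimate. By Lemma 9, choose a $k\times k$ minor of the relevant matrix that is not identically zero. In (a) it involves $k$ entries $v$ of $f_j$. In (b) it involves $k$ entries $u$ of $f_i$ and $k$ entries $v$ of $f_j$. Fix all other entries, and call them $z$. For almost every $z$, the minor is nonzero on an open subset $O_z$ of full measure in the positive orthant of the free entries.

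We will show that, for each compact $C\subset O_z$, the volume of the bad part of $C$ tends to zero, uniformly over protocols and random strings. This suffices. The free entries have a conditional density given $z$, so the conditional probability of the bad event tends to zero. Dominated convergence over $z$ then finishes the proof.

(a) By Lemma 10, the output of $A_i$ takes at most $Q$ values on the bad set. The $k$ entries of $P(N_i)$ selected by the minor form a local diffeomorphism of $v$ on $O_z$. Cover $C$ by finitely many balls on which this map is injective with Jacobian bounded away from zero. The points of $C$ mapped within $\varepsilon$ of any one output then have volume $O(\varepsilon^k)$. The bad volume is $O(Q\varepsilon^k)=O(\varepsilon^{\eta/2})$.

(b) By Lemma 10, the pairs $(u,v)$ with record $\tau$ form a product set $X_\tau\times Y_\tau$. On this set the output $o$ depends only on $u$ or only on $v$, according to the side of the answering agent. Let $E$ be the disjoint union of these sets over the records of length at most $b$.

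Take a smooth $a\ge0$ that is compactly supported in $O_z$ and equals 1 on $C$. Intersect all the product sets with one bounded box containing its support. Apply Theorem 11 to the indicators of $X_\tau$ and $Y_\tau$, multiplying the appropriate one by $e^{-\mathrm ito}$. Summing over $\tau$ and using the Cauchy–Schwarz inequality gives

$$\Big|\int_Ee^{\mathrm it(g-o)}a\Big|\le c\,|t|^{-k/2}\sum_\tau\big(|X_\tau||Y_\tau|\big)^{1/2}\le c'\,|t|^{-k/2}Q^{1/2}.\tag{1}$$

The left side is also at most $\int a$. The function

$$\phi(r)=\int_{-1}^1(1-|\sigma|)e^{\mathrm i\sigma r}d\sigma=\Big(\frac{\sin(r/2)}{r/2}\Big)^2$$

is nonnegative, and exceeds $1/2$ for $|r|\le1$. Using (1) with $t=\sigma/\varepsilon$, the bad volume in $C$ is at most

$$2\int_E\phi\Big(\frac{g-o}\varepsilon\Big)a\ \le\ c''\int_{-1}^1\min\big\{1,\ |\sigma|^{-k/2}\varepsilon^{\eta/4}\big\}\,d\sigma .$$

This tends to zero. The constants depend only on $z$ and $a$. □

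Taking $I$ to be a side of a link of $T^*$ shows that every message of the cut hypertree has the least possible rate across its cut. Adding the bounds over several cuts gives bounds on the total.

**Corollary 13** *$R_{\rm query}\ge K/2$ and $R_{\rm update}\ge K$. Tree-organized protocols have rate at least $W$ for the query task and at least $2W$ for the update task.*

Proof: Take $\delta=1/2$ in Definition 3 and fix $0<\eta<1$. There are finitely many triples $(I,i,j)$. So for small $\varepsilon$ there is an accurate run that exceeds the threshold $b$ of Theorem 12 for all of them at once.

Apply this with $I=\{i\}$ and with $j$ attaining $\lambda_i$, and sum over $i$. Each bit is counted twice in the query task and once in the update task. Letting $\eta\to0$ gives the first two bounds.

For a tree-organized protocol, extend the forest of this run to a spanning tree $T$. All bits between the two sides of a link $e$ travel over $e$. So $e$ carries rate at least $d^{\mu_e}-1$, and in the update task it does so in each direction. Proposition 6(b) completes the proof. □

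### 5.2 Constant precision

On worst-case inputs, the exponential dependence on $\lambda(i,j)$ persists for crude answers.

**Proposition 14** *Suppose a protocol answers the query within $1/5$, with probability at least $2/3$, on every input. Suppose at most $b$ bits cross between $I$ and its complement in every run. Then $b+1=\Omega(d^{\lambda(i,j)}/\log n)$ for all $i\in I$ and $j\notin I$, with an absolute constant.*

Proof: Use Lemma 8. Let $X,Y$ be subsets of $\{s:s_1\ne1\}$, a set of size at least $d^{\lambda(i,j)}/2$. Fix $s^*$ with $s_1^*=1$, and let $x,y$ be the indicators of $X\cup\{s^*\}$ and $Y\cup\{s^*\}$. Then $g=1/(1+|X\cap Y|)$.

Replace all zero entries by a positive constant so small that $g$ always changes by less than $1/20$. An accurate answer now exceeds $3/4$ exactly when $X\cap Y=\emptyset$.

Two parties can simulate the two sides with $O((b+1)\log n)$ bits. They take turns running their agents until all are blocked or halted, and forward each crossing bit with the name of its channel. But randomized set disjointness on $m$ elements requires $\Omega(m)$ bits [11]. □

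## 6 On loops

We now show that loops can use up the whole gap between the bounds. Consider a ring of $n\ge3$ agents with $N_i=\{v_i,v_{i+1}\}$, indices taken modulo $n$. Write $f_i$ as a matrix $F_i$ with rows indexed by $v_{i+1}$ and columns by $v_i$. Then $Z=\operatorname{tr}(F_n\cdots F_1)$. Every $\lambda(i,j)$ equals 2, so

$$W=(n-1)(d^2-1),\qquad K=n(d^2-1).$$

### 6.1 Updating all agents

Weiss [17] showed that nodes on a single loop can use the history of their messages to correct their beliefs. We use a finite, Krylov-type version of this idea and count its cost.

**Proposition 15** *On the ring, $R_{\rm update}\le\big(n(d+2)-1\big)(d-1)$.*

Proof: Agent $A_1$ starts with the uniform distribution $m_1^0$ on $v_1$. Each agent multiplies the distribution it holds by $F_i$, normalizes it and passes it on. This continues until every $A_i$ has held $d+2$ distributions $m_i^0,\dots,m_i^{d+1}$. It takes $n(d+2)-1$ messages of $d-1$ numbers each.

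We have $m_i^{k+1}\propto M_im_i^k$, where $M_i=F_{i-1}\cdots F_1F_n\cdots F_i$. Dropping the index $i$, the agent solves

$$m^d=\sum_{k=0}^{d-1}\alpha_km^k,\qquad m^{d+1}=\sum_{k=0}^{d-1}\beta_km^{k+1}.$$

Apply $M_i$ to the first equation and compare with the second. This shows that $M_i$ is proportional to the matrix sending $m^k$ to $(\beta_k/\alpha_k)m^{k+1}$ for $0\le k<d$. The agent then outputs

$$P(v_i=a,\ v_{i+1}=b)\ \propto\ F_i(b,a)\,(M_iF_i^{-1})(a,b).$$

These steps require that each $F_i$ be invertible, that $m^0,\dots,m^{d-1}$ and $m^1,\dots,m^d$ be bases, and that every $\alpha_k\ne0$. Each condition is the nonvanishing of a rational function of the tables. They all hold when $F_1$ is diagonal with distinct positive entries and the other matrices are identities. In that case the bases are scaled Vandermonde systems, and the $\alpha_k$ are nonzero multiples of the coefficients of the characteristic polynomial of $F_1$, none of which vanishes. So the conditions hold almost everywhere, and Lemma 4 applies. □

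Every message here is an ordinary belief over one shared variable. For three agents with binary variables, which is the loop studied in [19], the method sends 11 numbers, while hypertree propagation sends 12.

### 6.2 Answering one query

For one query, each agent needs to send only about half a matrix. The method distributes a periodic Hessenberg–triangular reduction [3] around the ring.

**Proposition 16** *On the ring, if $A_n$ must output $P(v_1=1)$, then $R_{\rm query}\le n(d^2+3d)/2$.*

Proof: The agents construct unit lower triangular matrices $L_i$, upper triangular matrices $U_i$, and a matrix $H$ that vanishes below its first subdiagonal, such that

$$F_iL_i=L_{i+1}U_i\quad(i<n),\qquad F_nL_n=L_1H .$$

They proceed by columns. Write $\ell_i^k$ for column $k$ of $L_i$, and let $\ell_1^1$ be the first unit vector. Round $k$, for $k=1,\dots,d$, goes as follows.

- For $i<n$, agent $A_i$ subtracts multiples of $\ell_{i+1}^1,\dots,\ell_{i+1}^{k-1}$ from $F_i\ell_i^k$ to clear the first $k-1$ entries. It divides by entry $k$ to obtain $\ell_{i+1}^k$, and sends the last $d-k$ entries to $A_{i+1}$. The multipliers and the divisor form column $k$ of $U_i$.
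- Agent $A_n$ subtracts multiples of $\ell_1^1,\dots,\ell_1^k$ from $F_n\ell_n^k$ to clear the first $k$ entries. If $k<d$, it divides by entry $k+1$ to obtain $\ell_1^{k+1}$, and sends the last $d-k-1$ entries to $A_1$. The multipliers and the divisor form column $k$ of $H$.

All divisors equal 1 when $F_n$ is the cyclic shift taking each unit vector to the next and the other matrices are identities. Hence they are nonzero almost everywhere. Each link carries at most $d(d-1)/2$ numbers.

Put $M=F_n\cdots F_1$ and $U=U_{n-1}\cdots U_1$. Then $M=L_1HUL_1^{-1}$. The first row and the first column of $L_1$ are unit vectors, so

$$P(v_1=1)=\frac{M(1,1)}{\operatorname{tr}M}=\frac{H(1,1)\,U(1,1)}{\sum_kH(k,k)U(k,k)+\sum_{k<d}H(k+1,k)U(k,k+1)} .$$

Only the diagonal and first superdiagonal of $U$ occur. For a product of upper triangular matrices, these depend only on the same entries of the factors. One further pass from $A_1$ to $A_n$, with $2d-1$ numbers per link, delivers them to $A_n$. The total is at most $n(d^2+3d)/2$, and Lemma 4 applies. □

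Pooling the results gives the main theorem.

**Theorem 17** *Let the subdomains be connected, let every variable have $d$ values, and let the tables have any joint density. Allow any two agents to be linked, and measure cost by the high-precision rate of Definition 3.*

1. *The least rates of tree-organized protocols are exactly $W$ for the query task and $2W$ for the update task. Ordinary propagation on the cut hypertree attains both.*
2. *The least rates of unrestricted protocols satisfy*
$$W/2<K/2\le R_{\rm query}\le W,\qquad W<K\le R_{\rm update}\le2W .$$
3. *Over all such systems, the ratios $W/R_{\rm query}$ and $2W/R_{\rm update}$ both have supremum 2.*

Proof: The upper bounds in parts 1 and 2 follow from propagation on $T^*$ and Lemma 4. The lower bounds are Corollary 13 and Proposition 6(a). On the ring, Propositions 15 and 16 give

$$\frac{2W}{R_{\rm update}}\ge\frac{2(n-1)(d+1)}{n(d+2)},\qquad\frac W{R_{\rm query}}\ge\frac{2(n-1)(d^2-1)}{n(d^2+3d)} .$$

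Both right sides tend to 2 as $n,d\to\infty$. □

## 7 Conclusion

Under the assumptions of Theorem 17, a hypertree can be justified without any commitment about the form of messages or the treatment of loops. If the agents must form a tree, ordinary propagation on the cut hypertree is optimal. If they need not, they can save less than half of its cost, and on some systems they can save nearly half.

Several lines of earlier work are related. Jensen and Jensen [9] optimize junction trees over a given set of cliques. Paskin and Guestrin [14] build junction trees over the nodes of a network by enlarging local scopes, as we do in Section 3. Neither gives a lower bound against arbitrary protocols. Abelson [1] and Luo and Tsitsiklis [13] bound the number of smooth or algebraic messages between two processors. Langberg, Li, Mani Jayaraman and Rudra [12] bound the rounds needed for sum-product queries, including marginals, on a given network. They treat sparsely listed tables, and their bounds are tight up to lower-order factors for bounded arity and degeneracy. Our bounds concern full tables and total communication, and hold for every connected family of subdomains with a sharp constant. The count that turns pairwise requirements into $K/2$ goes back to the network synthesis problem of Gomory and Hu [7].

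The assumptions show where further work is needed. Variables whose sizes are powers of $d$ can be split into digits, with the query concerning one digit. For unrelated sizes Lemma 8 does not apply, and generic rank can fall below the minimum cut [5]. The density assumption excludes tables that are publicly known to factor further, and these may need less communication. The $o(1)$ terms depend on the system and the density, and at constant precision we have only the worst-case bound of Proposition 14. Finally, the exact position of the two rates within their intervals remains open for general subdomains.

## Appendix: Proofs

**Proof of Lemma 4**

Choose a compact set of inputs, of probability at least $1-\delta$, on which no denominator vanishes. On this set all transmitted numbers are bounded. Each of the finitely many local maps is Lipschitz on a fixed neighbourhood of the arguments that occur.

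Round each transmitted number to a multiple of $c\varepsilon$. By induction along the schedule, all errors are $O(c\varepsilon)$, so a small constant $c$ makes the run $\varepsilon$-accurate. Each number takes $\log(1/\varepsilon)+O(1)$ bits. An undefined or out-of-range value is replaced by a default string of the same length. □

**Proof of Proposition 7**

Let $e=\{i,j\}$ be a link of $T^*$, and let $J_e$ be the side containing $j$. There are $\lambda(i,j)=|S_e|$ paths from $A_i$ to $A_j$ with no common variable. Each must meet $S_e$, so each contains exactly one variable of $S_e$ and changes sides there. All later variables on the path belong only to agents in $J_e$.

Consecutive variables on a path are adjacent in $\Gamma$. The last variables of the paths lie in $N_j$, so they are pairwise adjacent. Contracting the later variables of each path onto its variable in $S_e$ therefore makes $S_e$ a clique.

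For distinct links $e$ at $A_i$, the sets of variables belonging only to agents in $J_e$ are disjoint from each other and from $N_i^+$. All these contractions can thus be made together, and $N_i$ is already a clique. Hence $\Gamma_i$ is a minor of $\Gamma$, and its treewidth is no larger. The table, incoming messages and outputs of $A_i$ are all defined on cliques of $\Gamma_i$. An optimal junction tree of $\Gamma_i$ therefore suffices for its computations. □

**Proof of Lemma 10**

An agent's next action is determined by its table and the bits it has read. Take two runs with the same tables in $I$ and the same strings sent into $I$. By induction on the steps of the second run, each agent in $I$ reads the same bits and takes the same actions as in the first. This proves the first claim.

For the second claim, consider the run on the mixed input. We show by induction on its steps that each agent in $I$ follows its actions from the first run, and each other agent follows its actions from the second. Only a read needs checking. On a channel within one side, the reader and writer follow the same original run. On a crossing channel, the two original runs carry the same string. In both cases the reader receives the expected bit. All agents halt, so each completes its original sequence of actions, and the record is unchanged. □
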